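\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\eps}{\varepsilon}

\title{On small-ball inequalities for Banach space-valued martingales\\ with unit differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Q_n(X)$ be the supremum of the probability that a martingale in a Banach space $X$, all of whose differences have norm one, lies in a given ball of radius one at time $n$. First, we determine $\log Q_n(X)$ for every $X$, up to universal multiplicative and additive constants, in terms of the slowest possible growth of such martingales. It follows that $Q_n(X)$ decays polynomially if and only if $X$ is isomorphic to a $2$-uniformly convex space. Second, we show that the rate $n^{-1/2}$, proved for Hilbert spaces by Lee, Peres and Smart, fails by a power of $n$ for every norm that does not come from an inner product. Third, for infinite-dimensional $L_p$-spaces and for the Schatten classes, $1<p<2$, we prove that $Q_n$ has exact order $n^{-\alpha_p}$, and we identify the exponent $\alpha_p<1/2$.
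\end{abstract}

\section{Introduction}

Two kinds of classical estimates describe a sum of unit vectors with independent signs. Concentration inequalities say that the sum is rarely large. Small-ball inequalities say that it rarely falls into a prescribed bounded set. The basic result of the second kind is due to Erd\H{o}s \cite{Er} on the line, and Kleitman's argument \cite{Kl} proves it for every norm.

\begin{thm}[Erd\H{o}s--Kleitman]\label{EK}
Let $v_1,\dots,v_n$ be unit vectors in a normed space and let $\eps_1,\dots,\eps_n$ be independent Rademacher variables. Then, for every vector $x$,
\[
\Pb\Big\{\Big\|x+\sum_{j=1}^n\eps_jv_j\Big\|<1\Big\}\le 2^{-n}\binom{n}{\lfloor n/2\rfloor}\le\frac1{\sqrt{n+1}}.
\]
\end{thm}

For estimates of the first kind, the passage from independent sums to martingales is Azuma's inequality \cite{Az}. It was carried over to uniformly smooth spaces by Pinelis \cite{Pin} and Naor \cite{Na}. Luo \cite[Theorems 3.3 and 3.7]{Luo} turned it into a characterization: for $1<p\le2$, an Azuma inequality with exponent $p$ and predictable bounds on the differences holds in $X$ exactly when $X$ is isomorphic to a $p$-uniformly smooth space. In that paper uniform convexity enters only through moment inequalities \cite[Theorem 4.1]{Luo}. We look for its distributional counterpart, namely a martingale version of Theorem \ref{EK}.

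Call an $X$-valued martingale $f=(f_j)$ a \emph{unit martingale} if $f_0$ is constant and the differences $d_{j,f}=f_j-f_{j-1}$ satisfy $\|d_{j,f}\|=1$ almost surely. Put
\[
Q_n(X)=\sup\big\{\Pb\{\|f_n\|\le1\}:\ f\text{ is a unit martingale in }X\big\}.
\]
Since $f_0$ is arbitrary, the centre of the ball plays no role. Replacing the closed ball by the open one affects none of our results (see Section 2.1). A simple random walk on a line shows that $Q_n(X)\ge c\,n^{-1/2}$. The closest earlier result is the following matching bound, a special case of a theorem of Lee, Peres and Smart.

\begin{thm}(\cite{LPS})\label{LPS}
There is a universal constant $C$ such that $Q_n(\mathcal H)\le Cn^{-1/2}$ for every Hilbert space $\mathcal H$ and every $n\ge1$.
\end{thm}

The proof in \cite{LPS} uses the dimension reduction of Kallenberg and Sztencel \cite{KS}, which preserves the lengths of the differences exactly. Its Banach space versions, \cite[Lemma 4.2]{DLP} and \cite[Lemma 3.2]{Luo}, lose at least a constant factor. Such a loss is harmless for Azuma's inequality, but not here. Even on the line, freedom to vary the conditional variance by a constant factor changes the power of $n$. This was shown by Gurel-Gurevich, Peres and Zeitouni \cite{GPZ}; see also Alexander \cite{Al}, and Armstrong and Zeitouni \cite{AZ} for controlled martingales in $\R^d$. In a unit martingale the lengths are fixed, so any change of rate comes from the geometry of the norm. This leads to two questions.
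\begin{itemize}
\item Which property of $X$ governs the decay of $Q_n(X)$?
\item Does the rate $n^{-1/2}$ survive outside Hilbert space, for instance in $L_p$?
\end{itemize}

Our answer to the first question involves the slowest growth of a unit martingale. Define
\[
D_m(X)=\inf\big\{\E\|f_m-f_0\|:\ f\text{ is a unit martingale in }X\big\},\qquad
\Sigma_n(X)=\sum_{m=1}^n\frac{D_m(X)}{m^{3/2}}.
\]

\begin{thm}\label{general}
There are universal constants $c,C>0$ such that, for every Banach space $X$ and every $n\ge1$,
\[
c\exp\{-C\Sigma_n(X)\}\le Q_n(X)\le C\exp\{-c\Sigma_n(X)\}.
\]
In particular, $Q_n(X)\to0$ if and only if $\sum_m D_m(X)m^{-3/2}=\infty$.
\end{thm}

Let $K(X)\in[1,\infty]$ be the martingale cotype $2$ constant of $X$, recalled in Section 2.2. The next theorem says that the exponent of decay is comparable to $1/K(X)$.

\begin{thm}\label{cotype}
There are universal constants $c,C>0$ such that, for every Banach space $X$,
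\[
Q_n(X)\le Cn^{-c/K(X)}\quad(n\ge1),\qquad\qquad
\limsup_{n\to\infty}\frac{\log(1/Q_n(X))}{\log n}\le\frac C{K(X)}.
\]
Hence $Q_n(X)=O(n^{-\alpha})$ for some $\alpha>0$ if and only if $X$ is isomorphic to a $2$-uniformly convex space.
\end{thm}

The second question has a negative answer in the isometric sense.

\begin{thm}\label{rigid}
If the norm of $X$ does not come from an inner product, then there are $\alpha<1/2$ and $c>0$, depending on $X$, such that $Q_n(X)\ge c\,n^{-\alpha}$ for all $n\ge1$. Hence $Q_n(X)=O(n^{-1/2})$ if and only if $X$ is isometric to a Hilbert space.
\end{thm}

For $L_p$ we find the exact rate.

\begin{thm}\label{Lp}
Let $1<p<2$, and let $X$ be an infinite-dimensional space $L_p(\mu)$ or the Schatten class $S_p$. Let $\alpha_p$ be the largest $\alpha\in(0,1/2)$ for which the function
\[
z\longmapsto (z^2+p-1)^{\alpha}\int_0^\infty y^{-2\alpha}e^{-(z+y)^2/2}\,dy
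\]
is nonincreasing on $[0,\infty)$. Then there are $c_p,C_p>0$, depending only on $p$, such that
\[
c_p\,n^{-\alpha_p}\le Q_n(X)\le C_p\,n^{-\alpha_p}\qquad(n\ge1).
\]
Moreover, $\alpha_p\to1/2$ as $p\to2$, and $\alpha_p\sim\sqrt{2(p-1)/\pi}$ as $p\to1$.
\end{thm}

For $p=1$ and for every $p>2$, the sequence $Q_n(L_p)$ does not tend to zero at all (Corollary \ref{nodecay}).

Two ideas are borrowed from the work on controlled martingales. Our lower bounds linger near the target and hurry back when far from it, scale by scale, as in \cite{Al,GPZ}. Here the lingering has to be done with steps of full length. Theorem \ref{Lp} compares the martingale with a self-similar solution of a nonlinear parabolic equation, which is the method of \cite{AZ}. In our case a sharp convexity inequality \cite{BCL,RX} reduces the infinite-dimensional problem to an equation in one space variable, which can be solved explicitly.

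Section 2 collects the constructions and known results that we need. Section 3 contains the proofs of Theorems \ref{general} and \ref{cotype}, followed by examples. Theorems \ref{rigid} and \ref{Lp} are proved in Section 4.

All Banach spaces are real, separable and nonzero, and $B$ denotes the closed unit ball. We use the conventions $1/\infty=0$ and $\min\emptyset=\infty$. The letters $c,C$ denote positive constants that may change from line to line. They are universal in Sections 2 and 3.

\section{Preliminaries}

We first describe some operations on unit martingales and then recall two results on uniform convexity.

\subsection{Unit martingales}

A martingale is \emph{dyadic} if $f_0$ is constant and $d_{j,f}=\eps_jv_j$, where the $\eps_j$ are independent Rademacher variables and $v_j$ is a function of $\eps_1,\dots,\eps_{j-1}$. Two facts will be used without comment. Conditionally on the past $\F_i$, the future $(f_{i+j})_{j\ge0}$ of a unit martingale is almost surely a unit martingale. Also, a unit martingale may be stopped and then continued by another one, using fresh randomness.

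Jensen's inequality, the simple random walk and concatenation give
\begin{equation}\label{Dprop}
1=D_1\le D_2\le\cdots,\qquad D_m\le\sqrt m,\qquad D_{2m}\le2D_m .
\end{equation}
Put $\delta_k=2^{-k/2}D_{2^k}\le1$. Grouping the terms of $\Sigma_n$ into dyadic blocks, we obtain
\begin{equation}\label{dyadicsum}
\frac14\sum_{2^k\le n}\delta_k\le\Sigma_n\le2\sum_{2^k\le n}\delta_k ,
\end{equation}
where the sums run over integers $k\ge0$.

\begin{defn}
A random variable $\rho\ge0$ is a \emph{move from} $r\ge0$ if $|\rho-r|\le1$ and $\E\rho\ge r$.
\end{defn}

If $\E d=0$ and $\|d\|=1$, then $\|x+d\|$ is a move from $\|x\|$. Since $e^{-\lambda\xi}\le\cosh\lambda-\xi\sinh\lambda$ for $|\xi|\le1$, every move satisfies Hoeffding's bound
\begin{equation}\label{hoeff}
\E e^{-\lambda(\rho-r)}\le e^{\lambda^2/2}\qquad(\lambda\ge0).
\end{equation}

A \emph{radial step} from $x$ leads to $x\pm x/\|x\|$ with equal probabilities. At $x=0$ we use a fixed unit vector in place of $x/\|x\|$. With probability at least $1/2$ the new norm is $\big|\|x\|-1\big|$. Hence $t$ radial steps started in $B$ end in $B$ with probability at least $2^{-t}$.

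Outside $B$, radial steps make the norm perform a simple random walk. By the reflection principle, such a walk fails to descend by an integer $h\geq 0$ within $N$ steps with probability at most $h2^{-N}\binom N{\lfloor N/2\rfloor}$. Therefore
\begin{equation}\label{return}
\Pb\{\text{radial steps from }y\text{ do not reach }B\text{ within }N\text{ steps}\}\le\frac{\|y\|}{\sqrt{N+1}}.
\end{equation}

\begin{rem}
Let $Q_n^\circ$ be defined with the open unit ball. Then $\frac12Q_{n-1}\le Q_n^\circ\le Q_n$. Indeed, given $f$, choose $y$ with $\|y\|<1$ and $\Pb\{f_{n-1}=y\}=0$. On $\{f_{n-1}\in B\}$ we have $0<\|f_{n-1}-y\|<2$ almost surely. So one radial step takes $f-y$ into the open unit ball with conditional probability $1/2$.
\end{rem}

We also need the usual embedding of a dyadic martingale in a random walk. Let $g=(g_j)_{j=0}^n$ be dyadic, with differences $\eps_jv_j$, and let $\lambda>0$. The \emph{walk along} $\lambda g$ starts at $\lambda g_0$ and has $n$ stages. In stage $j$ it performs a simple random walk in the direction $v_j/\|v_j\|$ (a fixed unit vector if $v_j=0$), until its displacement in this stage is $\pm l_j$, where $l_j=\lfloor\lambda\|v_j\|\rfloor+1$. The sign of that displacement is taken as $\eps_j$.

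This is a dyadic unit martingale run up to a stopping time $\tau\ge1$. It stays within distance $n$ of the convex hull of the values of $\lambda g$, and it ends within distance $n$ of $\lambda g_n$. Moreover,
\begin{equation}\label{walk}
\E\tau=\sum_{j=1}^n\E l_j^2\ge\lambda^2\sum_{j=1}^n\E\|d_{j,g}\|^2 .
\end{equation}

\subsection{Uniform convexity}

The space $X$ is \emph{$2$-uniformly convex} if, for some $\kappa>0$ and all $x,v\in X$,
\[
\tfrac12\big(\|x+v\|^2+\|x-v\|^2\big)\ge\|x\|^2+\kappa\|v\|^2 .
\]
This is equivalent to having a modulus of convexity of power type $2$ (see \cite{BCL}). Let $K(X)$ be the least $K\in[1,\infty]$ such that
\begin{equation}\label{Kdef}
\sum_{j=1}^n\E\|d_{j,f}\|^2\le K^2\,\E\|f_n\|^2
\end{equation}
for all $n$ and all square integrable martingales $f$ in $X$.

\begin{thm}(Pisier \cite{Pis})\label{Pisier}
We have $K(X)<\infty$ if and only if $X$ is isomorphic to a $2$-uniformly convex space. In computing $K(X)$ it suffices to consider dyadic martingales.
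\end{thm}

Since constants matter to us, we recall why the second assertion loses nothing. Suppose that \eqref{Kdef} holds for dyadic martingales with a finite $K$. Let $\Phi(x)$ be the infimum of $K^2\E\|g_n\|^2-\sum_j\E\|d_{j,g}\|^2$ over all finite dyadic martingales with $g_0=x$. Then
\[
0\le\Phi(x)\le K^2\|x\|^2,\qquad \Phi(x)+\|v\|^2\le\tfrac12\big(\Phi(x+v)+\Phi(x-v)\big).
\]
Thus $\Phi$ is continuous and convex, and so is $s\mapsto\Phi(x+sv)-s^2\|v\|^2$. It follows that $\Phi(x+v)\ge\Phi(x)+\langle x^*,v\rangle+\|v\|^2$ for any subgradient $x^*$ at $x$. Hence $\E\Phi(x+d)\ge\Phi(x)+\E\|d\|^2$ for every square integrable $d$ of mean zero. Iterating gives \eqref{Kdef} for all martingales.

The next result is the martingale convexity inequality of Ricard and Xu, applied to the expectation on $L_p(\Omega;X)$. For $d=\eps v$ it is the inequality of Ball, Carlen and Lieb \cite{BCL}.

\begin{thm}(\cite{RX})\label{RX}
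Let $1<p\le2$ and let $X$ be $L_p(\mu)$ or $S_p$. If $x\in X$ and $d\in L_p(\Omega;X)$ has mean zero, then
\[
\big(\E\|x+d\|^p\big)^{2/p}\ge\|x\|^2+(p-1)\big(\E\|d\|^p\big)^{2/p}.
\]
\end{thm}

\section{Small-ball inequalities in an arbitrary Banach space}

The upper bound in Theorem \ref{general} rests on two lemmas. The first uses no geometry. It shows that a martingale aiming at $B$ pays for the time it spends away from the origin.

\begin{lem}\label{cost}
For a unit martingale $f$, put $Y=\frac1{64}\sum_{i=0}^{n-1}\|f_i\|(n-i)^{-3/2}$. Then
\[
\E\big[e^Y;\ \|f_n\|\le1\big]\le e^{1/4}.
\]
\end{lem}

\begin{proof}
Let $H(r,t)=\frac1{16}(1+r/\sqrt t)^2$. We claim that, for $t\ge1$ and every move $\rho$ from $r$,
\begin{equation}\label{onestep}
\E e^{-H(\rho,t)}\le\exp\Big\{-H(r,t+1)-\frac r{64t^{3/2}}\Big\}.
\end{equation}
Write $z=r/\sqrt t$, $\xi=\rho-r$ and $\lambda=(1+z)/(8\sqrt t)$. Then
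\[
H(\rho,t)-H(r,t)=\lambda\xi+\frac{\xi^2}{16t},\qquad
H(r,t)-H(r,t+1)\ge\frac{z+z^2}{16(t+1)}\ge\frac{z+z^2}{32t},
\]
where we used $1-\sqrt{t/(t+1)}\ge1/(2(t+1))$. So it is enough to show that
\begin{equation}\label{enough}
\E\exp\Big\{-\lambda\xi-\frac{\xi^2}{16t}\Big\}\le\exp\Big\{\frac{z+z^2}{64t}\Big\}.
\end{equation}
If $z\le1$, then $\lambda^2\le1/(16t)$. Since $e^{-y-y^2}\le1-y$ for $|y|\le1/2$, the left side of \eqref{enough} is at most $1-\lambda\E\xi\le1$. If $z\ge1$, then $\lambda^2/2=(1+z)^2/(128t)\le(z+z^2)/(64t)$, and \eqref{enough} follows from \eqref{hoeff}.

By \eqref{onestep}, the process
\[
\exp\Big\{-H(\|f_j\|,n+1-j)+\frac1{64}\sum_{i<j}\|f_i\|(n-i)^{-3/2}\Big\},\qquad0\le j\le n,
\]
is a supermartingale. Its initial value is at most $1$. Since $H(r,1)\le1/4$ for $r\le1$, the lemma follows.
\end{proof}

The second lemma shows that $D_m$ remains a lower bound, up to a constant, after a change of starting point and a truncation.

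\begin{lem}\label{trunc}
Every unit martingale satisfies $\E\min(\|f_m\|,\sqrt m)\ge D_m/20$.
\end{lem}

\begin{proof}
Denote the left side by $\mu$, and let $\tau=\min\{j\le m:\|f_j\|\ge3\sqrt m\}$. The process $\|f_j\|$ is a submartingale, and the differences of its martingale part have conditional variance at most $1$. By Chebyshev's inequality, $\Pb\{\|f_m\|\ge\sqrt m\mid\F_\tau\}\ge3/4$ on $\{\tau\le m\}$. Thus
\[
\sqrt m\;\Pb\{\tau\le m\}\le\tfrac43\mu .
\]
If $\tau=0$, this and \eqref{Dprop} finish the proof.

Otherwise, $\|f_\tau\|\le4\sqrt m$ on $\{\tau\le m\}$. Let $g$ follow $f$ up to time $\tau$ and then perform an independent simple random walk along a fixed unit vector. Then
\[
\E\|g_m\|\le\E\big[\|f_m\|;\tau=\infty\big]+5\sqrt m\;\Pb\{\tau\le m\}\le3\mu+\tfrac{20}3\mu\le10\mu .
\]
Since $\|g_0\|\le\E\|g_m\|$, we conclude that $D_m\le\E\|g_m-g_0\|\le20\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
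{\bf Step I. The upper bound.} Let $f$ and $Y$ be as in Lemma \ref{cost}. For $m=2^k$ with $4m\le n$, put $s_k=n-4m$ and
\[
Y_k=\frac1{64(3m)^{3/2}}\sum_{l=m+1}^{2m}\min\big(\|f_{s_k+l}\|,\sqrt l\big).
\]
The times $i=s_k+l$ in this sum satisfy $2m\le n-i<3m$. Hence $\sum_kY_k\le Y$, and $Y_k$ is $\F_{s_{k-1}}$-measurable for $k\ge1$. Also $0\le Y_k\le1$, and Lemma \ref{trunc} gives $\E(Y_k\mid\F_{s_k})\ge c\delta_k$.

Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\E(e^{-Y_k}\mid\F_{s_k})\le e^{-c\delta_k}$. Conditioning on $\F_{s_0},\F_{s_1},\dots$ in turn, we obtain
\[
\E e^{-Y}\le\exp\Big\{-c\sum_{2^{k+2}\le n}\delta_k\Big\}\le Ce^{-c\Sigma_n}.
\]
The last inequality uses \eqref{dyadicsum} and $\delta_k\le1$. By the Cauchy--Schwarz inequality and Lemma \ref{cost},
\[
\Pb\{\|f_n\|\le1\}^2\le\E\big[e^Y;\|f_n\|\le1\big]\;\E e^{-Y}\le Ce^{-c\Sigma_n}.
\]

{\bf Step II. The lower bound.} By the central limit theorem, there are universal $k_0$ and $c_0>0$ with the following property. For $k\ge k_0$, radial steps from a point of norm at most $6\cdot2^{k/2}$ reach $B$ within $2^k-1$ steps with probability at least $2c_0$.

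We define recursively how the martingale proceeds from a point of $B$ when $t$ steps remain. If $t<2^{k_0}$, it takes radial steps. Suppose that $2^k\le t<2^{k+1}$ with $k\ge k_0$, and put $l=t-2^k+1\le2^k$. The martingale first takes the $l$ steps of an independent unit martingale $g$ with $\E\|g_l-g_0\|\le2D_l$. It arrives at a point $y$ with
\[
\E\|y\|\le1+2D_{2^k}\le3\cdot2^{k/2}\delta_k ,
\]
and $2^k-1$ steps remain. It then takes radial steps until it is in $B$ or time runs out. Once in $B$, it starts again with the remaining number of steps.

By \eqref{return}, it gets back to $B$ in time with probability at least $1-3\delta_k$. By Markov's inequality and the choice of $k_0$, this probability is also at least $c_0$. Using the first bound if $\delta_k\le1/6$ and the second otherwise, we see that it is at least $e^{-C\delta_k}$.

Let $\pi_k$ be the infimum, over starting points in $B$ and $0\le t<2^k$, of the probability of ending in $B$. We have $\pi_{k_0}\ge2^{-2^{k_0}}$ and $\pi_{k+1}\ge e^{-C\delta_k}\pi_k$ for $k\ge k_0$. Since $Q_n\ge\pi_{k+1}$ for $2^k\le n<2^{k+1}$, the lower bound follows from \eqref{dyadicsum}.
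\end{proof}

To deduce Theorem \ref{cotype}, we show that martingale cotype $2$ can be tested on unit martingales. This is in the spirit of the equal-norm reductions for type and cotype. For martingale differences of equal $L_2$-norm, see Wenzel \cite{We}.

\begin{prop}\label{speed}
For every Banach space $X$,
\[
\frac1{\sqrt6\,K(X)}\le\inf_{m\ge1}\frac{D_m(X)}{\sqrt m}\le\limsup_{m\to\infty}\frac{D_m(X)}{\sqrt m}\le\frac C{K(X)}.
\]
\end{prop}

\begin{proof}
Let $f$ be a unit martingale with $f_0=0$, and put $\mu=\E\|f_m\|\ge1$. Let $\tau$ be the first $j\le m$ with $\|f_j\|\ge2\mu$, or $m$ if there is none. Doob's maximal inequality gives $\E\tau\ge m/2$. Moreover, $\|f_\tau\|\le3\mu$ and $\E\|f_\tau\|\le\mu$. Applying \eqref{Kdef} to the stopped martingale, we get
\begin{equation}\label{Dlower}
m/2\le\E\tau\le K(X)^2\,\E\|f_\tau\|^2\le3K(X)^2\mu^2 .
\end{equation}
This proves the first inequality. For the last one, assume that $\delta=\limsup_m D_m/\sqrt m$ is positive. We show that $K(X)\le C/\delta$.

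{\bf Step I.} Let $f$ be a dyadic unit martingale, and let $\tau$ be a stopping time with $\|f_j\|\le D_m/8$ for all $j\le\tau$. We claim that $\E\tau\le2m$.

We may assume that $\tau\ge1$. Concatenate independent copies of $(f_j-f_0)_{j\le\tau\wedge m}$ until the total length is at least $m$, and let $N$ be the number of copies used. The first $m$ steps form a unit martingale whose displacement has norm at most $ND_m/4$. Hence $\E N\ge4$. Wald's identity gives $\E N\cdot\E(\tau\wedge m)\le2m$, so that $\Pb\{\tau\ge m\}\le1/2$. Applying this conditionally at times $m,2m,\dots$ gives $\Pb\{\tau\ge km\}\le2^{-k}$, which proves the claim.

{\bf Step II.} Let $g=(g_j)_{j=0}^n$ be a dyadic martingale with values in $B$. If $\lambda=D_m/8-n$ is positive, Step I applies to the walk along $\lambda g$. By \eqref{walk}, $\lambda^2\sum_j\E\|d_{j,g}\|^2\le2m$. Letting $m\to\infty$ along a sequence with $D_m/\sqrt m\to\delta$, we obtain
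\begin{equation}\label{bounded}
\sum_{j=1}^n\E\|d_{j,g}\|^2\le128\,\delta^{-2}.
\end{equation}

{\bf Step III.} Let $g=(g_j)_{j=0}^n$ be any dyadic martingale, and put $M=\max_j\|g_j\|$. The sequence $\Lambda_j=\max_{1\le i\le j}(\|g_{i-1}\|+\|d_{i,g}\|)$ is predictable, nondecreasing and at most $3M$.

For $k\in\mathbb Z$, the indices $j$ with $2^{k-1}<\Lambda_j\le2^k$ form an interval $(\sigma_k,\sigma_{k+1}]$ whose endpoints are stopping times. The event $\{\sigma_k<\sigma_{k+1}\}$ belongs to $\F_{\sigma_k}$ and is contained in $\{6M>2^k\}$. On this event, $\|g_j\|\le2^k$ for $\sigma_k\le j\le\sigma_{k+1}$. We apply \eqref{bounded} conditionally to each such piece and then use Doob's inequality:
\[
\sum_{j=1}^n\E\|d_{j,g}\|^2\le128\,\delta^{-2}\sum_{k\in\mathbb Z}4^k\,\Pb\{6M>2^k\}\le C\delta^{-2}\E M^2\le C\delta^{-2}\E\|g_n\|^2 .
\]
By Theorem \ref{Pisier}, $K(X)\le C/\delta$.
\end{proof}

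\begin{proof}[Proof of Theorem \ref{cotype}]
Proposition \ref{speed} gives $\Sigma_n\ge c\log n/K(X)$ and $\limsup_n\Sigma_n/\log n\le C/K(X)$. It remains to apply Theorems \ref{general} and \ref{Pisier}.
\end{proof}

\begin{cor}\label{nodecay}
Let $X$ be an infinite-dimensional space $L_p(\mu)$ with $p=1$ or $2<p<\infty$. Then $\inf_nQ_n(X)>0$.
\end{cor}

\begin{proof}
The space contains every $\ell_p^N$ isometrically. For $p>2$, the sums $\sum_{j\le m}\eps_je_j$ of basis vectors give $D_m\le m^{1/p}$. For $p=1$, let $\eta_j$ be the coordinate functions on $\{-1,1\}^m$ with the uniform measure. Put $f_0=0$ and $f_j=\eps_1\prod_{i=2}^j(1+\eps_i\eta_i)$ for $j\geq 1$. This is a unit martingale in $L_1(\{-1,1\}^m)$ with $\|f_m\|=1$, so $D_m=1$. In both cases $\Sigma_n$ is bounded.
\end{proof}

\begin{rem}
The sequence $Q_n(X)$ can tend to zero without doing so polynomially. Let $K_m(X)$ be the best constant in \eqref{Kdef} for martingales of length $m$. Only this constant is needed in \eqref{Dlower}. For $q>2$ we have
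\[
K_m(\ell_q^N)\le\min\big(N^{1/2-1/q},\,2m^{1/2-1/q}\big).
\]
The first bound comes from comparison with $\ell_2^N$. For the second, the map $f_m\mapsto(d_{j,f})_{j\le m}$ from $L_2(\ell_q^N)$ to $\ell_q^m(L_2(\ell_q^N))$ has norm at most $2$, by interpolation between $q=2$ and $q=\infty$. One then applies H\"older's inequality.

Now let $X$ be the $\ell_2$-sum of the spaces $\ell_{q_k}^{N_k}$, $k\ge2$, where $1/2-1/q_k=2^{-k}$ and $N_k=k^{2^k}$. Then $K_m(X)\le\sup_k\min(k,2m^{2^{-k}})=O(\log\log m)$. Hence $\Sigma_n\to\infty$ and $Q_n(X)\to0$. On the other hand, the basis of the $k$-th summand shows that $K(X)\ge k$ for every $k$.
\end{rem}

\section{The exponent of decay}

Theorem \ref{cotype} locates the exponent only up to a universal factor. The two results of this section depend on the exact norm.

\subsection{A characterization of Hilbert space}

In a space without an inner product, some martingale has a smaller second moment than a walk on a line of the same expected duration. We exploit this gain after every return to $B$.

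\begin{proof}[Proof of Theorem \ref{rigid}]
There are nonzero $a,b\in X$ with
\begin{equation}\label{defect}
\tfrac12\big(\|a+b\|^2+\|a-b\|^2\big)<\|a\|^2+\|b\|^2 .
\end{equation}
Otherwise the opposite inequality, applied to both $(a,b)$ and $(a+b,a-b)$, would give the parallelogram law. The norm would then come from an inner product \cite{JvN}. From now on we work in the span of $a$ and $b$. Let $g$ be the martingale with $g_0=0$, $g_1=\eps_1a$ and $g_2=\eps_1a+\eps_2b$.

{\bf Step I. One round.} Fix a small $\delta>0$, to be chosen below. Suppose that we are at $x\in B$ and $t$ steps remain. A \emph{round} consists of the walk along $\delta\sqrt t\,g$, translated by $x$, followed by radial steps until $B$ is reached. Let $\sigma\ge1$ be the duration of the round when it is run to completion.

We use three standard facts about simple random walk. Its exit time from $(-l,l)$ is independent of the exit side. As $l\to\infty$, this time divided by $l^2$ converges in law to the exit time $\theta$ of Brownian motion from $(-1,1)$, which has mean $1$ and finite variance. Finally, the hitting time of $l$, divided by $l^2$, converges in law to $G^{-2}$, where $G$ is standard normal.

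The radial part of the round starts at norm $\delta\sqrt t\,\|g_2\|+O(1)$. Hence, as $t\to\infty$ and along any sequence of starting points in $B$, the variable $\sigma/t$ converges in law to
\[
\Theta=\delta^2\big(S+Z^2G^{-2}\big),\qquad S=\|a\|^2\theta_1+\|b\|^2\theta_2,\qquad Z=\|g_2\|.
\]
Here $\theta_1,\theta_2,Z,G$ are independent, and $\theta_1,\theta_2$ are copies of $\theta$. Inequality \eqref{defect} says that $\E Z^2<\E S$.

{\bf Step II. The gain.} Decomposing the heat kernel at the first visit to $0$ gives
\[
\E\big[(s-r^2G^{-2})^{-1/2};\ r^2G^{-2}<s\big]=s^{-1/2}e^{-r^2/(2s)}\qquad(s>0,\ r\ge0).
\]
We apply this conditionally on $S$ and $Z$. Since $Z$ is bounded and $\E S^2<\infty$, we obtain
\begin{align*}
\E\big[(1-\Theta)^{-1/2};\Theta<1\big]
&\ge\E\Big[(1-\delta^2S)^{-1/2}\exp\Big\{-\frac{\delta^2Z^2}{2(1-\delta^2S)}\Big\};\ \delta^2S\le\tfrac12\Big]\\
&=1+\frac{\delta^2}2\big(\E S-\E Z^2\big)+O(\delta^4).
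\end{align*}
Fix $\delta$ so that this exceeds $1$. By monotone convergence, there is $\alpha\in(0,1/2)$ with $\E[(1-\Theta)^{-\alpha};\Theta<1]>1$.

The function equal to $(1-s)^{-\alpha}$ for $s<1$ and to $0$ for $s\ge1$ is nonnegative and lower semicontinuous. By Step I, there is therefore an integer $t_1\geq 2$ such that
\begin{equation}\label{renewal}
\E\big[(t-\sigma)^{-\alpha};\ \sigma<t\big]\ge t^{-\alpha}\qquad\text{for all }t\ge t_1\text{ and }x\in B .
\end{equation}

{\bf Step III. Iteration.} From a point of $B$ with $t$ steps remaining, the martingale takes radial steps to the end if $t<t_1$. If $t\ge t_1$, it plays a round. If that round ends in time, it starts again with $t-\sigma$ steps remaining.

Let $\pi(t)$ be the infimum, over starting points in $B$, of the probability of ending in $B$. For $1\le t<t_1$ we have $\pi(t)\ge2^{-t_1}t^{-\alpha}$. For $t\ge t_1$ we have $\pi(t)\ge\inf_{x\in B}\E[\pi(t-\sigma);\sigma<t]$. By \eqref{renewal} and induction, $Q_t(X)\ge\pi(t)\ge2^{-t_1}t^{-\alpha}$ for all $t\ge1$. Together with Theorem \ref{LPS}, this also gives the last assertion.
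\end{proof}

\subsection{The exact rate in $L_p$ and $S_p$}

Fix $1<p<2$ and put $\kappa=p-1$. Constants in this subsection depend only on $p$.

A unit martingale in $L_p$ has two extreme options. A radial step moves the norm $r$ by $\pm1$. A step that multiplies the current function by a new independent sign increases $r^2$ by about $\kappa$, without any fluctuation. If $t$ denotes the remaining time, the choice between these options leads to the equation
\begin{equation}\label{HJB}
u_t=\frac12\max\Big(u_{rr},\ \frac{\kappa u_r}r\Big).
\end{equation}
We first construct a solution of the form $u(r,t)=t^{-\alpha}\phi(r/\sqrt t)$.

\begin{lem}\label{profile}
The number $\alpha=\alpha_p$ in Theorem \ref{Lp} exists and has the asymptotic behaviour stated there. There are $z_0>0$ and a positive decreasing function $\phi\in C^2[0,\infty)$, smooth on $[0,z_0]$ and on $[z_0,\infty)$, such that:
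\begin{enumerate}[i)]
\item for $0<z\le z_0$, we have $\phi(z)=(z^2+\kappa)^{-\alpha}$ and $\phi''\le\kappa\phi'/z=-z\phi'-2\alpha\phi$;
\item for $z\ge z_0$, we have $\kappa\phi'/z\le\phi''=-z\phi'-2\alpha\phi$;
\item $\phi(z)\le Ce^{-z^2/2}$, and $|\phi^{(i)}(z)|\le C(1+z)^i\phi(z)$ for $i=1,2,3$ and $z\ne z_0$.
\end{enumerate}
\end{lem}

\begin{proof}
For $0\le\alpha<1/2$, put
\[
\psi_\alpha(z)=\int_0^\infty y^{-2\alpha}e^{-(z+y)^2/2}\,dy,\qquad\omega_\alpha(z)=(z^2+\kappa)^{-\alpha}.
\]
These functions satisfy
\begin{equation}\label{odes}
\psi_\alpha''+z\psi_\alpha'+2\alpha\psi_\alpha=0,\qquad\frac{\kappa\omega_\alpha'}z+z\omega_\alpha'+2\alpha\omega_\alpha=0 .
\end{equation}
The first identity follows by integrating $\frac{d}{dy}\big(y^{1-2\alpha}e^{-(z+y)^2/2}\big)$ over $(0,\infty)$, and the second is a direct computation.

Let $\nu_{\alpha,z}$ be the probability measure on $(0,\infty)$ with density proportional to $y^{-2\alpha}e^{-zy-y^2/2}$, and let $m(\alpha,z)>0$ be its mean. Then
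\[
h_\alpha(z):=-\frac{\psi_\alpha'(z)}{\psi_\alpha(z)}=z+m(\alpha,z),\qquad
k_\alpha(z):=-\frac{\omega_\alpha'(z)}{\omega_\alpha(z)}=\frac{2\alpha z}{z^2+\kappa}.
\]
The function $m$ is continuous. As $\alpha\to1/2$, it tends to $0$ uniformly for $z\in[0,1]$, because the normalizing integral diverges.

The function in Theorem \ref{Lp} is $\psi_\alpha/\omega_\alpha$. It is nonincreasing exactly when $h_\alpha\ge k_\alpha$ on $[0,\infty)$. This inequality holds strictly for $z=0$ and for $z\ge1$. The quantity $\min_{[0,1]}(h_\alpha-k_\alpha)$ is continuous in $\alpha$ and positive for $\alpha\le\kappa/2$. It is negative for $\alpha$ near $1/2$, as one sees at any $z>0$ with $z^2+\kappa<1$. Hence $\alpha_p$ exists and lies in $(\kappa/2,1/2)$. In particular, $\alpha_p\to1/2$ as $p\to2$.

From now on $\alpha=\alpha_p$, and we drop the subscripts. By maximality, the nonnegative function $h-k$ vanishes at some $z_0\in(0,1)$, and therefore so does its derivative. Define
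\[
\phi=\omega\ \text{ on }[0,z_0],\qquad\phi=\frac{\omega(z_0)}{\psi(z_0)}\,\psi\ \text{ on }[z_0,\infty).
\]
The two pieces agree to second order at $z_0$, so $\phi\in C^2$. By \eqref{odes}, it follows that $\omega''(z_0)=\kappa\omega'(z_0)/z_0$. Now
\begin{equation}\label{bracket}
\omega''-\frac{\kappa\omega'}z=\frac{\omega'}z\Big(1-\kappa-\frac{2(\alpha+1)z^2}{z^2+\kappa}\Big).
\end{equation}
The last factor is decreasing in $z$ and vanishes at $z_0$. Since $\omega'<0$, this proves i). Part ii) follows from \eqref{odes} and $h\ge k$.

For iii), note that $\psi(z)\le\psi(0)e^{-z^2/2}$. Also, $\psi^{(i)}(z)/\psi(z)$ is the $\nu_{\alpha,z}$-mean of a fixed polynomial of degree $i$ in $z+y$, and the moments of $\nu_{\alpha,z}$ decrease in $z$.

Finally, the vanishing of \eqref{bracket} at $z_0$ gives $z_0^2=\kappa(1-\kappa)/(1+2\alpha+\kappa)\le\kappa$. Since $k$ attains its maximum $\alpha/\sqrt\kappa$ at $\sqrt\kappa$, we have
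\[
h(z_0)=k(z_0)\le\frac\alpha{\sqrt\kappa}\le h(\sqrt\kappa).
\]
The right side is bounded independently of $p$, so $\alpha\to0$ as $p\to1$. Both outer terms then tend to $m(0,0)=\sqrt{2/\pi}$.
\end{proof}

By Lemma \ref{profile}, the function $u(r,t)=t^{-\alpha}\phi(r/\sqrt t)$ solves \eqref{HJB}. The maximum is attained by the second term when $r\le z_0\sqrt t$, and by the first when $r\ge z_0\sqrt t$. To absorb the errors of discrete time, we introduce
\[
w(r,t)=t^{-2}e^{-r^2/(4t)},\qquad u^+=(1-t^{-1/5})u+w,\qquad u^-=(1+t^{-1/5})u-w .
\]

Call a move $\rho$ from $r$ \emph{admissible} if $\E\rho^p\ge(r^2+\kappa)^{p/2}$. For $r\ge z_0\sqrt t-1\ge1$, define the \emph{special move} at $(r,t)$ by
\[
\rho=\begin{cases}
r\pm1\ \text{ with equal probabilities},&r\ge z_0\sqrt t,\\[1mm]
\big(\tfrac12(r+1)^p+\tfrac12(r-1)^p\big)^{1/p},&r<z_0\sqrt t .
\end{cases}
\]

\begin{lem}\label{barrier}
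There is an integer $T$, with $z_0\sqrt T\ge2$, such that the following holds for all $t\ge T$.
\begin{enumerate}[i)]
\item If $r\ge0$ and $\rho$ is an admissible move from $r$, then $\E u^+(\rho,t)\le u^+(r,t+1)$.
\item If $r\ge z_0\sqrt t-1$ and $\rho$ is the special move at $(r,t)$, then $\E u^-(\rho,t)\ge u^-(r,t+1)$.
\end{enumerate}
\end{lem}

\begin{proof}
Throughout the proof, $t$ is sufficiently large. Write
\[
z=r/\sqrt t,\qquad\xi=\rho-r,\qquad U=u(r,t+1),\qquad W=w(r,t+1),\qquad\Delta=t^{-5/4}U+t^{-2}W .
\]
We first prove that
\begin{equation}\label{approx}
\E u(\rho,t)\le U+\Delta\ \text{ in the setting of i)},\qquad\E u(\rho,t)\ge U-\Delta\ \text{ in the setting of ii)}.
\end{equation}

{\bf Case I: $r<z_0\sqrt t-1$.} Only i) arises. On $[0,z_0\sqrt t]$ we have $u(s,t)=(s^2+\kappa t)^{-\alpha}$. This is a concave function of $s^p$, because its second derivative in that variable has the sign of $u_{ss}-\kappa u_s/s\le0$. It is also decreasing. Jensen's inequality gives
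\[
\E u(\rho,t)\le u\big((\E\rho^p)^{1/p},t\big)\le u\big(\sqrt{r^2+\kappa},t\big)=U .
\]

{\bf Case II: $z_0\sqrt t-1\le r\le\sqrt t\log t$.} By Lemma \ref{profile} iii), $u$ is comparable to $U$ on $[r-1,r+1]\times[t,t+1]$. On this set,
\[
|\partial_r^iu|\le C(t^{-1/2}\log t)^iU\quad(i=1,2,3),\qquad|u_{tt}|\le Ct^{-2}(\log t)^4U .
\]
For $i=3$ the estimate is understood as a Lipschitz bound for $u_{rr}$ in $r$. Taylor's formula, with derivatives taken at $(r,t)$, gives
\begin{equation}\label{taylor}
\E u(\rho,t)-U=u_r\,\E\xi+\tfrac12u_{rr}\,\E\xi^2-u_t+O\big(t^{-3/2}\log^3t\big)U .
\end{equation}

Suppose that $\rho$ is admissible, and put $a=\E\xi^2\in[0,1]$. Expanding both sides of $\E(r+\xi)^p\ge(r^2+\kappa)^{p/2}$ and using $r\ge c\sqrt t$, we find
\[
\E\xi\ge\frac{\kappa(1-a)}{2r}-\frac Ct .
\]
Since $u_r\le0$, the right side of \eqref{taylor} is at most
\[
(1-a)\frac{\kappa u_r}{2r}+a\frac{u_{rr}}2-u_t+O\big(t^{-3/2}\log^3t\big)U .
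\]
By \eqref{HJB}, this is at most $\Delta$.

Now suppose that $\rho$ is special. If $r\ge z_0\sqrt t$, then $\E\xi=0$, $\E\xi^2=1$ and $u_t=u_{rr}/2$. If $r<z_0\sqrt t$, then $\xi=\kappa/(2r)+O(1/t)$ and $u_t=\kappa u_r/(2r)$. In both cases the right side of \eqref{taylor} is $O(t^{-3/2}\log^3t)U$, and hence at least $-\Delta$.

{\bf Case III: $r>\sqrt t\log t$.} By Lemma \ref{profile} iii), both $u(\rho,t)$ and $U$ are at most $Ce^{-z^2/3}$. This is at most $t^{-2}W$, because $W\ge(t+1)^{-2}e^{-z^2/4}$ and $z>\log t$. The proof of \eqref{approx} is complete.

Next we estimate $w$. For any move, the inequality $\rho^2\ge r^2+2r\xi$ and \eqref{hoeff} give
\[
\E w(\rho,t)\le w(r,t)e^{z^2/(8t)}\le W\exp\Big\{\frac2t+\frac{z^2}{8t}-\frac{z^2}{4(t+1)}\Big\}\le W\exp\Big\{\frac{2-z^2/9}t\Big\}.
\]
For $z\ge6$ this is at most $(1-1/t)W$. For $z\le6$ it exceeds $(1-1/t)W$ by at most $Ct^{-3}$, while $U\ge ct^{-1/2}$. So in all cases
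\begin{equation}\label{west}
\E w(\rho,t)\le(1-1/t)W+t^{-2}U .
\end{equation}
Combining \eqref{approx} and \eqref{west}, we obtain in the two settings
\begin{align*}
\E u^+(\rho,t)&\le(1-t^{-1/5}+3t^{-5/4})U+(1-t^{-1}+2t^{-2})W,\\
\E u^-(\rho,t)&\ge(1+t^{-1/5}-3t^{-5/4})U-(1-t^{-1}+2t^{-2})W .
\end{align*}
The lemma follows, since $t^{-1/5}-(t+1)^{-1/5}\ge3t^{-5/4}$ for large $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Lp}]
The assertions about $\alpha=\alpha_p$ are contained in Lemma \ref{profile}. Let $T$ be as in Lemma \ref{barrier}.

{\bf Step I. The upper bound.} Let $f$ be a unit martingale in $X$. By Theorem \ref{RX}, conditionally on $\F_{j-1}$, the variable $\|f_j\|$ is an admissible move from $\|f_{j-1}\|$. Hence $u^+(\|f_j\|,T+n-j)$, $0\le j\le n$, is a nonnegative supermartingale. Therefore
\[
w(1,T)\,\Pb\{\|f_n\|\le1\}\le\E u^+(\|f_n\|,T)\le u^+(\|f_0\|,T+n)\le Cn^{-\alpha}.
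\]

{\bf Step II. The lower bound.} The space $X$ contains an isometric copy of $\ell_p^{2^n}$. We realize it as $L_p(\{-1,1\}^n)$ with the uniform probability measure, and write $\eta_1,\dots,\eta_n$ for the coordinate functions. Let $f_0$ be the constant function $z_0\sqrt{T+n}$, and for $1\le j\le n$ define
\[
d_{j,f}=\begin{cases}
\eps_j\,f_{j-1}/\|f_{j-1}\|,&\|f_{j-1}\|\ge z_0\sqrt{T+n-j},\\[1mm]
\eps_j\,\eta_jf_{j-1}/\|f_{j-1}\|,&\text{otherwise}.
\end{cases}
\]
The function $f_{j-1}$ depends only on $\eta_1,\dots,\eta_{j-1}$. In the second case, writing $r=\|f_{j-1}\|$, we therefore have
\[
\|f_j\|^p=\tfrac12(r+1)^p+\tfrac12|r-1|^p\ge r^p .
\]
By induction, $\|f_j\|\ge z_0\sqrt{T+n-j}-1\ge1$ for all $j$. So $f$ is a well-defined dyadic unit martingale. Conditionally on the past, $\|f_j\|$ is the special move at $(\|f_{j-1}\|,T+n-j)$. For large $n$, Lemma \ref{barrier} ii) gives
\[
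\E u^-(\|f_n\|,T)\ge u^-\big(z_0\sqrt{T+n},T+n\big)\ge\phi(z_0)(T+n)^{-\alpha}-(T+n)^{-2}\ge c\,n^{-\alpha}.
\]

By Lemma \ref{profile} iii), the function $u^-(\cdot,T)$ is bounded above, and it is negative outside $[0,R]$ for some integer $R=R(p)$. Thus $\Pb\{\|f_n\|\le R\}\ge c\,n^{-\alpha}$. From a point of norm at most $R$, a further $R$ radial steps end in $B$ with probability at least $2^{-R}$. Hence $Q_{n+R}(X)\ge c\,2^{-R}n^{-\alpha}$ for large $n$. The finitely many remaining values of $n$ are covered by $Q_n(X)\ge2^{-n}$.
\end{proof}

\begin{rem}
The martingales constructed in this section are dyadic. Theorems \ref{rigid} and \ref{Lp} therefore remain true if $Q_n$ is defined using only conditionally symmetric martingales, or only dyadic ones. For a general space $X$ with $K(X)<\infty$, we have not shown that $\log Q_n(X)/\log n$ converges.
\end{rem}

\end{document}
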